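# The limits of unit-root tests based on sample autocovariances

Claude

*Autonomous unpublished manuscript*

## Abstract

We study tests of stationarity that see a series of length $n$ only through its sample autocovariances at lags $0,\ldots,K$, where $1\le K\le n^{1-\eta}$ for some $\eta>0$. For a Gaussian random walk these statistics can be reproduced exactly by an episode of length of order $(nK)^{1/2}$, and we find the limit law of the shortest sequence with the same lagged products. From this we obtain the exact order of the smallest worst-case size compatible with a given power, when the null consists of the strictly stationary processes with bounded $p$th moment and mixing coefficients $O(\tau^{-\beta})$. Under the moment and mixing conditions of Chang, Cheng and Yao, the order is $n(nK)^{-(1+\beta)/2}$. For $K\asymp n^\kappa$, a test of this type with uniform asymptotic level and power one against Gaussian random walks exists if and only if $\beta>(1-\kappa)/(1+\kappa)$ or $p>2(1-\kappa)/(3-\kappa)$. For fixed $K$ the boundary is $\beta=1$, $p=2/3$. It is sharp even for pointwise validity, if power one is required against Gaussian integrated moving averages.

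## 1. Introduction

A large and slowly decaying sample autocovariance function (ACVF) is the classical sign that a series should be differenced. Hasza (1980) and Bierens (1993) derived limit theory for sample autocorrelations under a unit root, and Zhang et al. (2019) used their averages to identify nonstationary components. Chang et al. (2022) built on the first few sample autocovariances a test of a nonparametric $I(0)$ null with asymptotic power one. Their analysis of the null assumes more than four moments and a polynomial mixing exponent above twelve. Their simulations include innovations of infinite variance, and suggest that the number of lags matters little. We ask how far the assumptions can be weakened by any test based on a given number of sample autocovariances, and what further lags can contribute.

The known impossibility results do not answer these questions. Cochrane (1991), Blough (1992) and Faust (1996) showed that stationary and integrated processes can approximate one another in finite samples. Müller (2008) ruled out consistent discrimination when both hypotheses are defined through functional limit theorems. For the null classes considered here, consistent tests do exist, so any obstruction must come from reducing the data to autocovariances. Resnick et al. (1999) showed that sample autocorrelations can be misleading under heavy tails, but gave no bound for testing.

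The obstruction we find is that a short episode can have exactly the same first $K$ sample autocovariances as a long random walk. Matching prescribed autocovariances by a finite sequence was studied by Steinhardt (1988). A necessary condition on its length follows from the inequality of Egerváry & Szász (1928); see also Davies et al. (1974). We show that, for a Gaussian random walk, this condition at the single lag $K$ is asymptotically sufficient to match all lags up to $K$.

Inserting such episodes at random times produces a stationary process and a lower bound for every test based on $K$ lags. An explicit test attains the bound for all moment and mixing exponents. We know of no earlier version of the limit law or of these matching bounds. Rare episodes on several scales are a familiar source of counterexamples under mixing (Herrndorf, 1983; Bradley, 1989). Our pointwise result combines that idea with a diagonal argument of the kind surveyed by Ryabko (2019). All proofs are in the supplementary material below.

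## 2. Main results

### 2.1. Reproducing the sample ACVF of a random walk

Write $\bar Y=n^{-1}\sum_{t=1}^nY_t$ and $\hat\gamma(k)=n^{-1}\sum_{t=1}^{n-k}(Y_{t+k}-\bar Y)(Y_t-\bar Y)$. A Gaussian random walk has independent $\mathcal N(0,\sigma^2)$ differences $\nabla Y_t$ with $\sigma>0$. It is standard if $\sigma=1$. Throughout,
$$L=(nK)^{1/2}.$$

For a finite real sequence $w$, extended by zeros, let $\Gamma_w(k)=\sum_tw_tw_{t+k}$. Denote by $\ell_n$ the least length of a sequence with $\Gamma_w(k)=n\hat\gamma(k)$ for $0\le k\le K$. Equivalently, $\ell_n-1$ is the least order of a moving average whose ACVF agrees with the sample ACVF at these lags.

**Theorem 1.** *Let $Y_t$ be a Gaussian random walk, $K\ge1$ and $K\log n=o(n)$. Let $V(t)=W(t)-\int_0^1W(s)\,ds$ for a standard Brownian motion $W$. Then, in distribution,*
$$\frac{\ell_n}{L}\to\pi\left\{\frac{\int_0^1V^2(t)\,dt}{1+V^2(0)+V^2(1)}\right\}^{1/2}.$$

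Thus a fixed number of sample autocovariances cannot establish that the persistence in a random walk lasts longer than order $n^{1/2}$.

### 2.2. A lower bound for all tests based on $K$ lags

A *$K$-lag test* is a measurable function $\varphi_n$ of $\{\hat\gamma(0),\ldots,\hat\gamma(K)\}$ with values in $[0,1]$, giving the probability of rejecting stationarity. No invariance or monotonicity is assumed. Fix $p>0$, $\beta\ge0$, $c_1,c_2>0$ and $\eta\in(0,1)$.

**Condition 1.** $\sup_tE|Y_t|^p\le c_1$.

**Condition 2.** $\alpha(\tau)\le c_2\tau^{-\beta}$ for all $\tau\ge1$. Here $\alpha(\tau)$ is the supremum of $|\mathrm{pr}(A\cap A')-\mathrm{pr}(A)\mathrm{pr}(A')|$ over $t$, $A\in\sigma(Y_s:s\le t)$ and $A'\in\sigma(Y_s:s\ge t+\tau)$.

**Condition 3.** $1\le K\le n^{1-\eta}$.

Let $\mathcal H_0$ be the class of strictly stationary processes satisfying Conditions 1 and 2, and put $\mathrm{size}(\varphi_n)=\sup_{\mathcal H_0}E(\varphi_n)$. Taking $\beta=0$ and $c_2=1$ leaves the dependence unrestricted. Define
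$$\Delta_n=\max_{L\le\ell\le n}\ \frac n\ell\,\min\left\{\ell^{-\beta},\Big(\frac{\ell}{n^2}\Big)^{p/2}\right\}.\tag{1}$$
The two terms in the minimum bound the fraction of time that Conditions 2 and 1, respectively, allow for episodes of length $\ell$ and sum of squares $n^2$. For $p\le2$ the maximum is attained at $\ell=L$.

**Theorem 2.** *Let Condition 3 hold and let $\varphi_n$ be $K$-lag tests.*

*(i) For each $\pi_0\in(0,1)$ there is $c>0$ such that, for large $n$, power at least $\pi_0$ against the standard Gaussian random walk implies $\mathrm{size}(\varphi_n)\ge c\min(1,\Delta_n)$.*

*(ii) If the power tends to one against every Gaussian random walk and $\Delta_n\not\to0$, then $\limsup_n\mathrm{size}(\varphi_n)=1$.*

*Both statements hold with $\mathcal H_0$ restricted to its bounded, finitely dependent members, which are $I(0)$.*

### 2.3. A test attaining the bound

For $v\ge1$, let $\varphi_{n,v}$ reject when
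$$\hat\gamma(0)\ge n/v\quad\text{and}\quad\min_{1\le k\le K}\hat\gamma(k)\ge(1-vK/n)\,\hat\gamma(0).\tag{2}$$

**Theorem 3.** *Let Condition 3 hold.*

*(i) For fixed $v$, $\mathrm{size}(\varphi_{n,v})=O(\Delta_n)$. If $p\ge2$, this bound holds over all processes satisfying Conditions 1 and 2, stationary or not.*

*(ii) Let $\nabla^dY_t=\mu+\sum_{j\ge0}\psi_j\epsilon_{t-j}$ for an integer $d\ge1$, where $\sum_jj|\psi_j|<\infty$ and $\sum_j\psi_j\ne0$. Suppose the $\epsilon_t$ are independent and identically distributed with mean zero and finite positive variance. Then $\lim_{v\to\infty}\liminf_nE(\varphi_{n,v})=1$.*

**Corollary 1.** *Let $K\asymp n^\kappa$ with $0\le\kappa<1$, and let $\phi\in(0,1)$. There are $K$-lag tests with $\limsup_n\mathrm{size}(\varphi_n)\le\phi$ and power tending to one against every Gaussian random walk if and only if*
$$\beta>\frac{1-\kappa}{1+\kappa}\qquad\text{or}\qquad p>\frac{2(1-\kappa)}{3-\kappa}.\tag{3}$$
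*Under (3), there is $v_n\to\infty$ such that $\varphi_{n,v_n}$ has size tending to zero and power tending to one against every alternative in Theorem 3(ii).*

In particular, lags zero and one suffice if $p>2/3$, whatever the dependence. They also suffice if $\beta>1$, however small $p$ is.

Conditions 1 and 2 of Chang et al. (2022) are ours with $p=2s$, $2<s\le3$ and $\beta>2s(s-1)/(s-2)^2$. We do not impose their third condition, a variance bound needed for normal approximation.

**Corollary 2.** *Let $(p,\beta)$ be in this range, let Condition 3 hold, and fix $\pi_0\in(0,1)$. Take as null all weakly stationary processes with absolutely summable ACVF that satisfy Conditions 1 and 2. Among $K$-lag tests with power at least $\pi_0$ against the standard Gaussian random walk, the smallest worst-case size is of exact order*
$$n(nK)^{-(1+\beta)/2}.$$

For comparison, fix an integer $J\ge2\beta/p$ and reject when $|Y_{j\lfloor n/J\rfloor}|>\delta n^{1/2}$ for all $1\le j\le J$. This test has power near one for small $\delta$. Its size is at most $(c_1\delta^{-p}n^{-p/2})^J+J\alpha(\lfloor n/J\rfloor)=O(n^{-\beta})$. In Corollary 2, the reduction to $K$ lags therefore costs a factor of order at least $(n/K)^{(1+\beta)/2}$.

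The statistic $T_{\rm naive}=\sum_{k\le K}\hat\gamma^2(k)$ of Chang et al. (2022), with any critical value computed from the same lags, gives a $K$-lag test. Their final procedure is not one, since it also uses half-samples and differences. Section S2 shows that the same examples mislead it when its truncation constant is fixed.

### 2.4. Pointwise validity

The processes in Theorem 2 depend on $n$. For fixed $K$, a single process on the boundary of (3) is enough.

**Theorem 4.** *Fix $K\ge1$. Suppose that $K$-lag tests $\varphi_n$ have power tending to one against every process $\nabla Y_t=\sum_{j=0}^{K-1}\psi_j\epsilon_{t-j}$ with independent $\mathcal N(0,1)$ innovations and $\sum_j\psi_j\ne0$. Then for every $\varepsilon>0$ there is a strictly stationary process with*
$$E|Y_t|^{2/3}\le\varepsilon,\qquad\sum_{\tau\ge1}\alpha(\tau)\le\varepsilon,\qquad\limsup_{n\to\infty}E(\varphi_n)=1.$$

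By Corollary 1, the exponent $2/3$ cannot be increased, and summability cannot be replaced by $\alpha(\tau)=O(\tau^{-\beta})$ for any $\beta>1$. We do not claim a pointwise lower bound for diverging $K$.

## Supplementary material

We write $B$ for the backshift and $\|\cdot\|$ for the Euclidean norm. The positive constants $c,C$ do not depend on $n$. The centred sample is $y_t=(Y_t-\bar Y)I(1\le t\le n)$, so that $\Gamma_y=n\hat\gamma$.

### S1. Proof of Theorem 1

Given numbers $\Gamma(0),\ldots,\Gamma(K)$, extended evenly, define
$$g(k)=2\Gamma(k)-\Gamma(k-1)-\Gamma(k+1)\quad(|k|<K),\qquad G(\omega)=\sum_{|k|<K}g(k)e^{ik\omega}.$$
Let $G_-$ and $G_+$ be the minimum and maximum of $G$. The numbers $\Gamma(0),g(0),\ldots,g(K-1)$ determine $\Gamma$. If $\Gamma=\Gamma_w$, then $g=\Gamma_{\nabla w}$.

**Lemma 1.** *If $G_->0$ and $\Gamma(0)\ge KG_+$, there is a sequence $w$ of length at most $\pi\{K\Gamma(0)/G_-\}^{1/2}+4K$ such that $\Gamma_w(k)=\Gamma(k)$ for $0\le k\le K$ and*
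$$\max_tw_t^2\le C\big[\{\Gamma(0)G_-/K\}^{1/2}+G_+\log^2(2K)\big].$$

*Proof.* Let $J+1=\lceil\pi\{\Gamma(0)/(KG_-)\}^{1/2}\rceil$ and define the staircase
$$b_t=\Big\{\frac2{K(J+1)}\Big\}^{1/2}\sin\frac{\pi\lceil t/K\rceil}{J+1}\qquad(1\le t\le JK).$$
Then $\|b\|=1$. Its jumps are at multiples of $K$ from one another, so $\Gamma_{\nabla b}(k)=0$ for $0<k<K$. Also
$$\theta:=\|\nabla b\|^2=\frac4K\sin^2\frac{\pi}{2J+2}\le\frac{G_-}{\Gamma(0)}.$$
Hence, for $0\le x\le\Gamma(0)$,
$$f_x(\omega)=\frac12\Big|\sum_{j=0}^{2K-1}e^{ij\omega}\Big|^2\{G(\omega)-x\theta\}$$
is a nonnegative even trigonometric polynomial of degree less than $3K$.

The continuous function $x+(2\pi)^{-1}\int_{-\pi}^\pi f_x$ is at most $KG_+\le\Gamma(0)$ at $x=0$, and at least $\Gamma(0)$ at $x=\Gamma(0)$. Choose $x$ where it equals $\Gamma(0)$. By the Fejér–Riesz theorem, $f_x(\omega)=|\sum_tq_te^{it\omega}|^2$ for a real sequence $q$ of length at most $3K$. Thus $x+\|q\|^2=\Gamma(0)$. Moreover,
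$$|1-e^{i\omega}|^2f_x(\omega)=(1-\cos2K\omega)\{G(\omega)-x\theta\}.$$
The cosine contributes only at frequencies exceeding $K$ in modulus. So $\Gamma_{\nabla q}(k)=g(k)-x\theta I(k=0)$ for $|k|<K$.

Let $w$ consist of $x^{1/2}b$, then $K$ zeros, then $q$. The lagged products of the two pieces add up to lag $K$. Therefore $\Gamma_w(0)=\Gamma(0)$ and $\Gamma_{\nabla w}(k)=g(k)$ for $|k|<K$, which gives the match. The length is at most $JK+4K$. The bound on the entries follows from the formula for $b$ and from $|q_t|\le(2\pi)^{-1}\int f_x^{1/2}\le CG_+^{1/2}\log(2K)$. ∎

Now take $\Gamma=\Gamma_y$ for a Gaussian random walk. By scaling, assume $\sigma=1$. Since $\nabla y=(y_1,\epsilon_2,\ldots,\epsilon_n,-y_n)$,
$$G(\omega)=y_1^2+y_n^2+\epsilon^{\rm T}A_\omega\epsilon+2y_1\sum_{k=1}^{K-1}\epsilon_{1+k}\cos k\omega-2y_n\sum_{k=1}^{K-1}\epsilon_{n+1-k}\cos k\omega.$$
Here $A_\omega$ has entries $\cos\{(s-t)\omega\}I(|s-t|<K)$ for $2\le s,t\le n$. Its trace is $n-1$, $\|A_\omega\|_F^2\le2nK$ and $\|A_\omega\|_{\rm op}\le2K$.

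The Hanson–Wright inequality (Rudelson & Vershynin, 2013) states that
$$\mathrm{pr}(|\epsilon^{\rm T}A\epsilon-\mathrm{tr}A|>x)\le2\exp\{-c\min(x^2/\|A\|_F^2,\ x/\|A\|_{\rm op})\}.$$
For $x=\delta n$ with $0<\delta<1$, the bound is at most $2\exp(-c\delta^2n/K)$. The same bound applies to the probability that either linear form exceeds $\delta n^{1/2}$ in modulus.

By Bernstein's derivative inequality, the maximum modulus of a trigonometric polynomial of degree below $K$ is at most twice its maximum over $8K$ equally spaced points. A union bound, with $K\log n=o(n)$ and $|y_1|+|y_n|=O_{\rm p}(n^{1/2})$, gives $G_\pm=n+y_1^2+y_n^2+o_{\rm p}(n)$. By Donsker's theorem, jointly in distribution,
$$n^{-2}\Gamma(0)\to\int_0^1V^2,\qquad n^{-1}G_\pm\to1+V^2(0)+V^2(1).\tag{4}$$
Lemma 1 applies with probability tending to one, and gives $\ell_n\le\pi\{K\Gamma(0)/G_-\}^{1/2}+4K$.

Conversely, split a matching sequence $w$ of length $\ell_n$ into residue classes modulo $K$. The least eigenvalue of the second-difference matrix of order $j$ is $4\sin^2\{\pi/(2j+2)\}$. Hence
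$$4\Gamma(0)\sin^2\frac{\pi}{2\lceil\ell_n/K\rceil+2}\le\|w-B^Kw\|^2=\sum_{|k|<K}(K-|k|)g(k)\le KG_+,$$
where the last step uses positivity of the Fejér kernel. As $KG_+/\Gamma(0)=o_{\rm p}(1)$, we get
$$\ell_n+2K\ge\{1-o_{\rm p}(1)\}\,\pi\{K\Gamma(0)/G_+\}^{1/2}.$$
Since $K=o(L)$, the theorem follows from (4). ∎

### S2. Proof of Theorem 2

Call a sequence *balanced* if it sums to zero and its first and last $K$ entries vanish. Given any $w$ and an even $\nu$, concatenate $\nu$ copies of $\pm\nu^{-1/2}w$ with alternating signs, each padded by at least $K$ zeros at both ends. The result is balanced and has the same lagged products up to lag $K$.

Let $w$ be balanced, of length $m$. Mark each integer independently with probability $\rho$, and call $[s,s+m)$ the window of a mark $s$. If $t$ lies in some window, put $Y_t=w_{t-s+1}$, where $s$ is the last mark not exceeding $t$. Otherwise put $Y_t=0$. This process is strictly stationary, bounded and finitely dependent, and
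$$E|Y_t|^p\le\rho\sum_i|w_i|^p,\qquad\alpha(\tau)\le\rho m\,I(\tau<m).\tag{5}$$
For the second bound, delete all marks at times $s\le0$. This makes $\{Y_t\}_{t\ge\tau}$ independent of the original past, and changes it only if $(\tau-m,0]$ contains a mark.

Let $\mathcal E_N$ be the event that exactly $N$ windows meet $[1,n]$, and that they are disjoint and contained in $[1,n]$. On $\mathcal E_N$ we have $\bar Y=0$ and
$$n\hat\gamma(k)=N\Gamma_w(k)\qquad(0\le k\le K).\tag{6}$$
If $\rho=\lambda/n$ and $m=o(n)$, then $\mathrm{pr}(\mathcal E_N)\to e^{-\lambda}\lambda^N/N!$.

*Part (i).* By (4), there is $C_0$ such that, for large $n$, the standard random walk satisfies
$$n/2\le G_-\le G_+\le C_0n,\qquad n^2/C_0\le\Gamma(0)\le C_0n^2$$
with probability at least $1-\pi_0/2$. Some realization in this event has $\varphi_n\ge\pi_0/2$; fix it. Lemma 1 matches it by a sequence whose length, after padding, is $m_0=\lceil CL\rceil$. By Condition 3, its squared entries are at most $Cn^2/L$.

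Let $\ell$ attain the maximum in (1), and balance the sequence using $\nu=2\max\{1,\lfloor\ell/(4m_0)\rfloor\}$ copies. For large $n$ the resulting $w$ satisfies
$$\ell/4\le m\le\min(C\ell,n/2),\qquad\max_iw_i^2\le Cn^2/\ell.$$
Take $\rho=c\min(1,\Delta_n)/n$. By (1) and (5), the process belongs to $\mathcal H_0$ when $c\le1/4$ is small enough. Finally,
$$\mathrm{pr}(\mathcal E_1)\ge(n/2)\rho(1-\rho)^{2n}\ge n\rho/4.$$
By (6), the rejection probability is at least $\pi_0n\rho/8$.

*Part (ii).* For $p>2$ we have $\Delta_n\le n^{-p/2}$, so here $p\le2$. Pass to a subsequence on which $\Delta_n$ is bounded away from zero. Fix $\lambda>0$, an integer $N_0$ and $\delta\in(0,1)$. By (4) and the full support of Wiener measure, the event
$$n/2\le G_-\le G_+\le2n,\qquad\delta n^2/2\le\Gamma(0)\le\delta n^2$$
has probability bounded away from zero under the standard random walk.

The vector $N\Gamma/n$ is the sample ACVF of a random walk with $\sigma^2=N$. We can therefore choose realizations in this event with $\min_{1\le N\le N_0}\varphi_n(N\Gamma/n)\to1$. Lemma 1 and balancing with $\nu=2$ give $m\le C\delta^{1/2}L$ for large $n$.

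Take $\rho=\lambda/n$. Hölder's inequality gives $\sum_i|w_i|^p\le m^{1-p/2}\|w\|^p$, and so
$$\rho\sum_i|w_i|^p+\rho m^{1+\beta}\le C\lambda\delta^{1/2}/\Delta_n,$$
with $C$ independent of $\lambda$ and $\delta$. For small $\delta$ the process is in $\mathcal H_0$, by (5). By (6),
$$\limsup_n\mathrm{size}(\varphi_n)\ge\sum_{N=1}^{N_0}e^{-\lambda}\lambda^N/N!.$$
Let $N_0\to\infty$ and then $\lambda\to\infty$. ∎

*Remark.* Chang et al. (2022) switch to a critical value of order $\log n$ when a ratio $R$ reaches $C_*\lfloor n/2\rfloor^{3/5}$. This $R$ is $\hat\gamma(0)+\hat\gamma(1)$ divided by its analogue for the differences. In both constructions above, $R\ge cn$ on $\mathcal E_N$ for $N\ge1$. If one window lies in the second half-sample, their statistic is at least $cn^2$. For fixed $C_*$ and large $n$, their test then rejects.

### S3. Proofs of Theorem 3 and the corollaries

We use three published inequalities.

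**(F1)** If $\xi,\xi'$ take values in the unit ball of a separable Hilbert space and have mixing coefficient at most $\alpha$, then $|E\langle\xi,\xi'\rangle-\langle E\xi,E\xi'\rangle|\le C\alpha$ for an absolute constant $C$ (Dehling & Philipp, 1982).

**(F2)** Suppose $W_i\in[0,1]$ and each $W_i$ has mixing coefficient at most $\alpha$ with its predecessors jointly. On an extended probability space there are independent $W_i^*$, with $W_i^*$ distributed as $W_i$ and $E|W_i-W_i^*|\le4\alpha$. This is the coupling lemma of Rio (2017, Ch. 5), applied successively.

**(F3)** For independent nonnegative variables and $A\ge1$, $E(\sum W_i^*)^A\le C_A\{\sum E(W_i^*)^A+(\sum EW_i^*)^A\}$ (Rosenthal, 1970).

*Part (i).* Put $A=\max(\beta,p/2)$. Taking $\ell=n$ in (1) shows that $\Delta_n\ge n^{-A}$. Fix an integer $J\ge2+4A/\eta$ and set
$$h=\lfloor L/(48Jv^{1/2})\rfloor,\qquad M=\lceil n/h\rceil.$$
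For large $n$ we have $h\ge K$, $M\ge n^{\eta/2}$ and $M^{1-J/2}\le n^{-A}$.

*Step 1: a consequence of rejection.* Let $Y$ denote the uncentred sample, extended by zeros. Under (2), $\|Y\|^2=\|y\|^2+n\bar Y^2\ge n^2/v$. Also, for $k\le K$,
$$\|Y-B^kY\|\le(2vK/n)^{1/2}\|y\|+(2K)^{1/2}|\bar Y|\le3(vK/n)^{1/2}\|Y\|.$$
Let $u=(n/v)^{1/2}/2$ and $z_t=(|Y_t|-u)_+$. Then $\|z\|\ge\|Y\|-un^{1/2}\ge\|Y\|/2$, and $\|z-B^kz\|\le\|Y-B^kY\|$. A shift of at most $2h$ is a product of at most $4h/K$ shifts of at most $K$. Rejection therefore implies
$$\|z\|\ge\frac{n}{2v^{1/2}},\qquad\max_{1\le i\le2h}\|z-B^iz\|\le\frac{\|z\|}{2J}.\tag{7}$$

*Step 2: the mixing bound.* We show that
$$E(\varphi_{n,v})\le C\{M\alpha(h)+n^{-A}\}\le C(nL^{-1-\beta}+n^{-A}).\tag{8}$$
We may assume $M\alpha(h)\le1$. Let $Z_i=(z_{(i-1)h+1},\ldots,z_{ih})$, which vanishes unless $1\le i\le M$. Let $r\ge0$ be the least number with $\mathrm{pr}(\|Z_1\|>r)\le M^{-1/2}$. By stationarity this inequality holds for every block.

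If $p\ge2$, Condition 1 alone gives $\mathrm{pr}(Z_i\ne0)\le c_1hu^{-p}\le M^{-1/2}$ for all $i$ and large $n$. In that case $r=0$ and stationarity is not needed.

Let $\mathcal C$ be the event that $\|Z_i\|,\|Z_{i+2}\|,\ldots,\|Z_{i+2J-2}\|$ all exceed $r$ for some $i$. Then
$$\mathrm{pr}(\mathcal C)\le M\{M^{-J/2}+J\alpha(h)\}.$$
Suppose that (7) holds and $\mathcal C$ fails. The sequence $e_i=(\|Z_i\|-r)_+$ has a zero in each such progression, so $e_i\le\sum_{j=0}^{J-2}|e_{i+2j}-e_{i+2j+2}|$. Consequently
$$\|e\|\le J\|z-B^{2h}z\|\le\|z\|/2.$$
If $r=0$ this is impossible, and (8) follows.

If $r>0$, define
$$\xi_i=\frac{Z_i}{\max(r,\|Z_i\|)},\qquad U_1=\sum_i\|\xi_i\|^2,\qquad U_2=\sum_i\langle\xi_i,\xi_{i+2}\rangle.$$
Since $\|Z_i\|=e_i+r\|\xi_i\|$, we have $rU_1^{1/2}\ge\|z\|/2$. The vector $r\xi_i$ is the projection of $Z_i$ onto a ball, and this projection is a contraction. Hence
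$$2r^2(U_1-U_2)\le\|z-B^{2h}z\|^2\le r^2U_1/J^2.$$
It remains to bound the probability that $U_2\ge7U_1/8$.

By minimality of $r$, $\Lambda:=E(U_1)\ge(M-1)M^{-1/2}$. For large $n$, each coordinate of $\xi_i$ is nonzero with probability at most $c_1u^{-p}\le1/4$. The Cauchy–Schwarz inequality then gives $\|E\xi_i\|^2\le E\|\xi_i\|^2/4$. By (F1),
$$E(U_2)\le\Lambda/4+CM\alpha(h)\le\Lambda/2.$$
So $U_2\ge7U_1/8$ forces $U_1$ or $U_2$ to differ from its mean by at least $\Lambda/8$.

Both are sums of variables in $[0,1]$ with total mean at most $\Lambda$. Split each sum according to $i$ modulo 4, so that successive terms are separated by a whole block. Apply (F2) to each subsum. Markov's inequality for the coupling error and Bernstein's inequality for the independent sum bound the probability by $C\{M\alpha(h)+e^{-c\Lambda}\}$. This proves (8).

*Step 3: $p\le2$.* We use a discrete argument of the type of Nash's inequality. Put $H=\|z\|h^{-1/2}$ and $\tilde z=h^{-1}\sum_{i=1}^hB^iz$, so that $0\le\tilde z_t\le H$. Under (7),
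$$\|(z-H)_+\|\le\|z-\tilde z\|\le\|z\|/2.$$
Therefore $\|\min(z,H)\|\ge\|z\|/2$, and
$$\sum_{t=1}^n|Y_t|^p\ge H^{p-2}\|\min(z,H)\|^2\ge\tfrac14h^{1-p/2}\|z\|^p\ge cL^{1-p/2}n^p.$$
Markov's inequality gives $E(\varphi_{n,v})\le Cn^{1-p}L^{p/2-1}$. The smaller of this bound and (8) is $O(\Delta_n)$.

*Step 4: $p>2$.* The decreasing function $n\ell^{-1-\beta}$ and the increasing function $n^{1-p}\ell^{p/2-1}$ cross at $\ell_*=n^{2p/(p+2\beta)}$.

If $\ell_*\le L$, then $\Delta_n=nL^{-1-\beta}$ and (8) suffices. If $\ell_*\ge n$, then $\Delta_n=n^{-p/2}$, and Markov's inequality applies because $E\{\hat\gamma(0)^{p/2}\}\le c_1$.

Otherwise $\Delta_n$ is the common value of the two functions at $\ell_*$. Cut the sample into blocks of length $\lceil\ell_*\rceil$, and let $W_i=\min(1,vn^{-2}\sum_{t\in\text{block }i}Y_t^2)$. Then
$$\sum_iEW_i\le C/n,\qquad\sum_iEW_i^A\le\sum_iEW_i^{p/2}\le C\Delta_n.$$
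Rejection implies that the odd or the even terms sum to at least $1/2$. Apply (F2) to each subsum. The coupling error exceeds $1/4$ with probability at most $Cn\ell_*^{-1-\beta}=C\Delta_n$. By (F3), the independent sum reaches $1/4$ with probability at most $C(\Delta_n+n^{-A})$. Part (i) follows.

*Part (ii).* Put $\bar d=d$ if $\mu=0$, and $\bar d=d+1/2$ otherwise. By the invariance principle for linear processes (Phillips & Solo, 1992), $n^{1/2-\bar d}y_{\lceil nt\rceil}$ converges weakly to a continuous process that is almost surely not identically zero. Thus $n^{-2\bar d}\|y\|^2$ has a positive limit in distribution, and $\max_ty_t^2=O_{\rm p}(n^{2\bar d-1})$.

Let $D_k=\|y-B^ky\|$. For $k\le K$,
$$D_k^2\le2K\max_ty_t^2+\sum_{t=1}^{n-k}(Y_{t+k}-Y_t)^2.$$
If $\bar d=1$, the last sum has mean at most $CnK$. If $\bar d>1$, it is at most $K^2\sum_{t=2}^n(\nabla Y_t)^2=O_{\rm p}(K^2n^{2\bar d-2})$. Squaring and averaging the inequality $D_k\le D_j+D_{|k-j|}$ over $1\le j\le K$ gives
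$$\max_{k\le K}D_k^2\le6K^{-1}\sum_{j=1}^KD_j^2=O_{\rm p}(Kn^{2\bar d-1}).$$
Hence $1-\hat\gamma(k)/\hat\gamma(0)=D_k^2/(2\|y\|^2)=O_{\rm p}(K/n)$ uniformly in $k\le K$. Also $n/\hat\gamma(0)=O_{\rm p}(1)$. This proves (ii). ∎

*Proof of Corollary 1.* Substituting $L\asymp n^{(1+\kappa)/2}$ into (1) shows that $\Delta_n\to0$ exactly when (3) holds. Necessity is then Theorem 2(ii). Under (3), the size of $\varphi_{n,v}$ tends to zero for each $v$, and hence along some $v_n\to\infty$. The test is increasing in $v$, so Theorem 3(ii) gives power one. ∎

*Proof of Corollary 2.* Here $\beta>4s=2p$, so $\ell_*<n^{2/5}<L$ and $\Delta_n=nL^{-1-\beta}$. The processes of Theorem 2(i) belong to the stated null. Theorem 3 with a large fixed $v$ gives the matching upper bound, since $p>2$. ∎

### S4. Proof of Theorem 4

Use the linear coordinates
$$\zeta=\{n^{-2}\Gamma(0),\,n^{-1}g(0),\ldots,n^{-1}g(K-1)\},$$
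and write $\bar\varphi_n(\zeta)$ for $1-\varphi_n$ in these coordinates. Let $\mathbf e=(1,0,\ldots,0)\in\mathbb R^K$. We first show that the test must reject on most of a fixed box. This lets a new episode absorb the effect of those already placed.

**Lemma 2.** *There is $\eta_0\in(0,1/(4K))$ such that, for $\mathcal Q=(0,\eta_0)\times\{x:\|x-\mathbf e\|_\infty<\eta_0\}$ and every $\sigma>0$,*
$$\int_{\mathcal Q}\bar\varphi_n(\sigma^2\zeta)\,d\zeta\to0.$$

*Proof.* Let $u=n^{-1/2}\sum_{t=1}^n\epsilon_t$ and $\tilde\epsilon_t=\epsilon_t-un^{-1/2}I(1\le t\le n)$. Then $u$ is standard normal and independent of $\tilde\epsilon$. Given $\tilde\epsilon$, the statistic $\zeta$ under the alternative $\psi$ is a polynomial map $\Phi_n(\psi,u)$ of degree at most four.

Write $a=\sum_j\psi_j$ and $V_u(t)=W^0(t)-\int_0^1W^0+u(t-1/2)$, where $W^0$ is a Brownian bridge. By Donsker's theorem and the law of large numbers, $\Phi_n$ converges in finite-dimensional distributions, and hence in its coefficients, to
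$$\Big[a^2\int_0^1V_u^2,\ \ \Gamma_\psi(0)+a^2\{V_u^2(0)+V_u^2(1)\},\ \ \Gamma_\psi(1),\ldots,\Gamma_\psi(K-1)\Big].$$
For $W^0=0$ this map is
$$\Phi(\psi,u)=\{a^2u^2/12,\ \Gamma_\psi(0)+a^2u^2/2,\ \Gamma_\psi(1),\ldots,\Gamma_\psi(K-1)\}.$$
As a function of $(\psi,u^2)$, it has value $(0,\mathbf e)$ and a nonsingular derivative at $(\mathbf e,0)$. So for small $\eta_0$, each $\zeta_0\in\mathcal Q$ is the image of a point with $a>0$ and $u>0$ at which the derivative of $\Phi$ is nonsingular.

The inverse function theorem is stable under small $C^1$ perturbations. There are therefore a closed ball $\Theta$ around that point, on which $a>0$, a neighbourhood $U$ of $\zeta_0$, and a bounded open neighbourhood $\mathcal O$ of $\Phi$ in coefficient space, such that every map in $\mathcal O$ sends $\Theta$ onto a set containing $U$. The Jacobians of these maps are uniformly bounded on $\Theta$. By the area formula,
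$$\mathrm{pr}(\Phi_n\in\mathcal O)\int_U\bar\varphi_n(\sigma^2\zeta)\,d\zeta\le C\,E\int_\Theta\bar\varphi_n\{\sigma^2\Phi_n(\psi,u)\}\,d\psi\,du.$$

The normal density of $u$ is bounded below on $\Theta$. The right side is thus at most a constant times the type II error at $\sigma\psi$, integrated over a bounded set of $\psi$ with $a>0$. It tends to zero by dominated convergence. On the left, $\liminf_n\mathrm{pr}(\Phi_n\in\mathcal O)>0$, because $W^0$ is uniformly small with positive probability. Hence the integral over $U$ tends to zero. Cover compact subsets of $\mathcal Q$ by finitely many such $U$, and use $\bar\varphi_n\le1$ on the remainder. ∎

We construct bounded stationary processes $Y^{(j)}$ and increasing sample sizes $n_j$, starting from $Y^{(0)}=0$ and $n_0=0$. Stage $j$ uses the construction of S2 with new independent marks, except that $Y^{(j)}_t=Y^{(j-1)}_t$ outside the new windows.

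Suppose $|Y_t^{(j-1)}|\le H$. Choose $\lambda$, $N_0$ and $\sigma$ with
$$\sum_{N=1}^{N_0}e^{-\lambda}\lambda^N/N!>1-1/j,\qquad4H^2/\sigma^2<\eta_0/2.$$
For $0<\delta<\eta_0/4$, let $\mathcal Q'=(\delta,2\delta)\times\{x:\|x-\mathbf e\|_\infty<\eta_0/2\}$. If $\zeta\in\mathcal Q'$, the vector $\Gamma$ with coordinates $\sigma^2\zeta$ satisfies $\sigma^2n/2\le G\le2\sigma^2n$. For large $n$, Lemma 1 matches it by a balanced sequence $w_\zeta$. After padding, all these sequences have the same length $m=\lceil C(\delta n)^{1/2}\rceil$, and $\|w_\zeta\|^2\le2\delta\sigma^2n^2$. With $\rho=\lambda/n$,
$$\rho m^2\le C\lambda\delta,\qquad\rho\sum_i|w_{\zeta,i}|^{2/3}\le\rho m^{2/3}\|w_\zeta\|^{2/3}\le C\lambda(\delta\sigma)^{2/3}.\tag{9}$$
Here $C$ depends only on $K$. Fix $\delta$ so that both bounds are at most $\varepsilon2^{-j}$.

Let $Y'$ be $Y^{(j-1)}$ with the new windows set to zero, and let $\zeta'$ be its statistic. Then $\zeta'$ does not depend on $\zeta$. Its first coordinate lies in $[0,H^2/n]$, and the others are at most $4H^2$ in modulus.

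On $\mathcal E_N$, the statistic of the new process is exactly $N\sigma^2\zeta+\zeta'$. Indeed, the sample mean is that of $Y'$, and the centred $Y'$ is constant on each window. The cross products up to lag $K$ therefore vanish, because $w_\zeta$ is balanced.

For large $n$ and $N\ge1$ we have $\mathcal Q'+\zeta'/(N\sigma^2)\subset\mathcal Q$. The acceptance probability, averaged uniformly over $\zeta\in\mathcal Q'$, is thus at most
$$1-\sum_{N=1}^{N_0}\mathrm{pr}(\mathcal E_N)+\frac1{|\mathcal Q'|}\sum_{N=1}^{N_0}\int_{\mathcal Q}\bar\varphi_n(N\sigma^2\zeta)\,d\zeta.$$
By Lemma 2 this is below $2/j$ for large $n$. Choose such an $n=n_j>n_{j-1}$ that also satisfies $\rho(m+n_{j-1})\le2^{-j}$. Then fix a $\zeta$ with acceptance probability below $2/j$. This defines $Y^{(j)}$, with parameters $\rho_j$, $m_j$ and $w^{(j)}$.

Since $\sum_j\rho_jm_j<\infty$, each coordinate is almost surely overwritten only finitely often. The limit $Y_t=\lim_jY_t^{(j)}$ is strictly stationary. The arguments for (5), applied to all layers together, and the bounds (9) give
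$$E|Y_t|^{2/3}\le\sum_j\rho_j\sum_i|w_i^{(j)}|^{2/3}\le\varepsilon,\qquad\sum_{\tau\ge1}\alpha(\tau)\le\sum_j\rho_jm_j^2\le\varepsilon.$$
Finally, $Y$ differs from $Y^{(j)}$ on $[1,n_j]$ with probability at most $\sum_{i>j}\rho_i(m_i+n_j)\le2^{-j}$. Hence $E(\varphi_{n_j})\ge1-2/j-2^{-j}\to1$. ∎
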